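\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lema}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem*{Def}{Definition}
\newtheorem{example}{Example}
\newtheorem{obs}[thm]{Remark}

\newcommand{\PI}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ol}{\overline}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ort}{{[\bot]}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
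\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Linear pencils and approximate simultaneous diagonalization of two quadratic forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two bounded selfadjoint operators $A$ and $B$ on a complex separable Hilbert space are simultaneously diagonalizable by congruence if $S^*AS$ and $S^*BS$ commute for some invertible $S$. The norm closure of the set of such pairs is determined. It consists of the pairs for which the pencil $A+zB$ has index zero wherever it is semi-Fredholm, and every connected component of its spectrum and of its essential spectrum meets the extended real line. As an application, a selfadjoint operator on a Krein space is a limit of fundamentally reducible selfadjoint operators if and only if it is a limit of operators with real spectrum.
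\end{abstract}

\end{frontmatter}

\section{Introduction}

A quadratic program with one quadratic constraint becomes separable in any system of coordinates in which both quadratic forms are diagonal. We ask when such coordinates exist, if an arbitrarily small error in the forms is allowed.

\begin{prob}\label{pb1}
Let $A$ and $B$ be bounded selfadjoint operators on a Hilbert space $\HH$. Decide whether, for every $\eps>0$, there exist selfadjoint operators $A',B'$ and an invertible operator $S$ such that
\[
\|A-A'\|+\|B-B'\|<\eps\qquad\text{and}\qquad S^*A'S\ \text{ commutes with }\ S^*B'S .
\]
\end{prob}

By the spectral theorem, the second requirement says that $A'$ and $B'$ are simultaneously diagonalizable by congruence. For matrices this is a classical subject, surveyed in \cite{U79,LR05}; for its use in nonconvex quadratic programming see \cite{BH14,HLS14,WJ}. The matrix case of Problem \ref{pb1} was solved by Wang and Jiang \cite[Thms.~1 and 2]{WJ}. The answer is affirmative exactly when the pencil $P(z)=A+zB$ is singular or has no nonreal eigenvalues. Their proof rests on the canonical form of a Hermitian pair, which is not available for operators.

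In Hilbert spaces, Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a described the parameters $\la\in\RR$ for which $P(\la)$ is positive (semi)definite, and obtained a simultaneous diagonalization when some $P(\la)$ is positive definite \cite[Prop.~3.3]{GMM}. That result is the starting point of this paper. For matrices it is enough that $P(\la)$ be semidefinite on an interval, see e.g.\ \cite{HLS14}. For operators this fails, and only the approximate statement survives (Example \ref{ex1}).

If $B$ is invertible, then $-B^{-1}A$ is selfadjoint for the indefinite inner product $\PI{B\,\cdot}{\cdot}$, and Problem \ref{pb1} takes the following form.

\begin{prob}\label{pb2}
Let $T$ be a bounded selfadjoint operator on a Krein space. Decide whether $T$ is a norm limit of fundamentally reducible selfadjoint operators, i.e.\ of selfadjoint operators which leave invariant both components of some fundamental decomposition.
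\end{prob}

A selfadjoint operator on a Krein space is fundamentally reducible if and only if it is similar to a selfadjoint operator on a Hilbert space, see e.g.\ \cite{CD}. When the approximants need not respect the inner product, questions of this kind are answered by the theorem of Apostol, Foia\c{s} and Voiculescu on limits of nilpotents \cite{AFV} and by the theory built on it \cite{AM77,Herrero}. However, the perturbations used there destroy the selfadjointness of the pencil.

We solve both problems for complex separable spaces, with no positivity, invertibility or closed range assumption. Let $\sigma(P)$ and $\sigma_e(P)$ be the sets of $z\in\widehat\CC=\CC\cup\{\infty\}$ at which $P(z)$ is not invertible and not Fredholm, respectively, where $P(\infty)=B$. Theorem \ref{main} states that \emph{Problem \ref{pb1} has an affirmative answer if and only if}
\begin{enumerate}[label=(C\arabic*)]
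\item\label{C1} $\ind P(z)=0$ \emph{for every $z\in\widehat\CC$ such that $P(z)$ is semi-Fredholm;}
\item\label{C2} \emph{every connected component of $\sigma_e(P)$ meets $\widehat\RR=\RR\cup\{\infty\}$;}
\item\label{C3} \emph{every connected component of $\sigma(P)$ meets $\widehat\RR$.}
\end{enumerate}
For matrices the first two conditions are automatic, and the third is the criterion of \cite{WJ}. For operators, nonreal spectrum is allowed even if $B$ is invertible, provided that it is connected to the real line and carries no index.

Section \ref{prelim} fixes the notation and states the two main results that we borrow. In Section \ref{triang} we prove that the conditions are necessary and introduce a triangular form for selfadjoint pencils. One of its blocks is an operator $X$ subject to no symmetry, which can be perturbed freely. We also remove, by perturbations of finite rank, the nonreal regions filled with eigenvalues.

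Section \ref{real} deals with the real spectrum. Coupling the pencil with a shift of infinite multiplicity, we reach a triangular form whose central block is diagonalizable and in which $X$ has its spectrum in the closed upper half-plane. In Section \ref{closure} the theorem of \cite{AFV} is applied to the Cayley transform of $X$, and this completes the proof. We then solve Problem \ref{pb2}, and show that the number of auxiliary variables needed for an approximate diagonalization is always $0$, $1$ or $\infty$.

\section{Preliminaries}\label{prelim}

All Hilbert spaces are complex and separable, possibly of finite dimension, and all operators are bounded. Inner products are linear in the first variable. The range and the nullspace of an operator $F$ are denoted by $R(F)$ and $N(F)$. We write $\CC_+$ for the open upper half-plane, $\mathbb D$ for the open unit disc and $\TT$ for the unit circle.

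A selfadjoint operator $F$ is \emph{definite} if $F\geq\alpha I$ or $-F\geq\alpha I$ for some $\alpha>0$. By the spectral theorem, every selfadjoint operator is a limit of invertible selfadjoint operators. Two operators are \emph{equivalent} if they differ by invertible factors on the left and on the right. An operator is \emph{algebraic} if it is annihilated by a nonzero polynomial.

An operator $F$ is \emph{semi-Fredholm} if $R(F)$ is closed and one of $N(F)$, $N(F^*)$ has finite dimension. These operators form an open set, on which $\ind F=\dim N(F)-\dim N(F^*)$ is locally constant. A \emph{singular sequence} for $F$ is a weakly null sequence of unit vectors $x_k$ with $Fx_k\to0$. There is no such sequence if and only if $R(F)$ is closed and $\dim N(F)<\infty$. Hence, $F$ fails to be semi-Fredholm if and only if both $F$ and $F^*$ have singular sequences. This is the case for $F=z-T$ whenever $z$ is a boundary point of the essential spectrum $\sigma_e(T)$.

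The following facts can be found in \cite{GS71} and \cite[Ch.~XI, \S\S 8--9]{GGK}.

\begin{prop}\label{analytic}
Let $F$ be a holomorphic function on a connected open set $\Omega\subseteq\CC$, whose values are Fredholm operators of index zero.
\begin{enumerate}[label=\roman*)]
\item There is an integer $d$, the generic nullity, such that $\dim N(F(z))=d$ except on a set without accumulation points in $\Omega$, where $\dim N(F(z))>d$.
\item Near each point where $\dim N(F(z))=d$, the spaces $N(F(z))$ have a basis depending holomorphically on $z$.
\item If $d=0$ and $w\in\Omega$, the multiplicity
\[
\nu(F,w)=\operatorname{tr}\frac1{2\pi i}\oint F(z)^{-1}F'(z)\,dz,
\]
computed on a small circle around $w$, is a nonnegative integer. It vanishes if and only if $F(w)$ is invertible. If $F$ is block triangular and its diagonal entries are functions of the same kind, then $\nu(F,w)$ is the sum of their multiplicities.
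\end{enumerate}
\end{prop}

The next theorem is due to Apostol, Foia\c{s} and Voiculescu \cite{AFV}, see also \cite[Ch.~5]{Herrero}.

\begin{thm}\label{AFV}
An operator $W$ on an infinite dimensional Hilbert space is a norm limit of nilpotent operators if and only if $\sigma(W)$ and $\sigma_e(W)$ are connected and contain $0$, and $\ind(\zeta-W)=0$ whenever $\zeta-W$ is semi-Fredholm.
\end{thm}

\section{Triangular forms of a linear operator pencil}\label{triang}

From now on, a \emph{pencil} is a function $P(z)=A+zB$ with selfadjoint coefficients. We call $B$ its \emph{leading coefficient}, and we set $\|P\|=\|A\|+\|B\|$. Since $P(z)^*=P(\bar z)$, the compact sets $\sigma(P),\sigma_e(P)\subseteq\widehat\CC$ are symmetric with respect to $\widehat\RR$. If $S$ is invertible, the pencil $S^*P(\cdot)S$ is \emph{congruent} to $P$.

\begin{Def}
A pencil is \emph{diagonalizable} if it is congruent to a pencil with commuting coefficients. It is \emph{elementary} if it is congruent to a finite orthogonal sum of pencils $\pm(z-\la_j)I$ with $\la_j\in\RR$. The class of diagonalizable pencils is denoted by $\DD$, and its norm closure by $\ol\DD$.
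\end{Def}

Problem \ref{pb1} asks for a description of $\ol\DD$. This class is stable under congruences and finite orthogonal sums. Approximating two commuting operators by simple functions of their joint spectral measure, we see that the elementary pencils are dense in $\ol\DD$.

\begin{example}\label{ex1}
Let $\Pi_0,\Pi_1$ be orthogonal projections such that $R(\Pi_0)+R(\Pi_1)$ is not closed, and let $P(z)=(1-z)\Pi_0+z\Pi_1$. Then $P(\la)\geq0$ for $\la\in[0,1]$. Suppose that $S^*\Pi_0S$ and $S^*\Pi_1S$ commute for an invertible $S$. Then the orthogonal projections onto their closed ranges $S^*R(\Pi_0)$ and $S^*R(\Pi_1)$ commute, so the sum of these ranges is closed, which is absurd. Thus $P\notin\DD$. On the other hand, $P+\eps I$ is diagonalized by $S=(\Pi_0+\eps I)^{-1/2}$, so $P\in\ol\DD$.
\end{example}

\begin{prop}\label{nec}
Every $P\in\ol\DD$ satisfies \ref{C1}, \ref{C2} and \ref{C3}.
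\end{prop}

\begin{proof}
Let $P_n\to P$ with $P_n$ elementary. Since $\sigma(P_n)$ is a finite subset of $\RR$, each $P_n(z)$ is a limit of invertible operators. So is $P(z)$, and \ref{C1} follows.

Suppose that a component of $\sigma(P)$ misses $\widehat\RR$. In a compact metric space each component is the intersection of its clopen neighborhoods. Hence there is a bounded open set $G$ which meets $\sigma(P)$ and satisfies $\ol G\cap\RR=\varnothing$ and $\partial G\cap\sigma(P)=\varnothing$. For large $n$ the functions $P_n(z)^{-1}$ are uniformly bounded on $\partial G$. They are holomorphic near $\ol G$, so the maximum principle gives the same bound on $G$. Therefore $P(z)$ is invertible for all $z\in G$, a contradiction. This proves \ref{C3}. The same argument in the Calkin algebra proves \ref{C2}.
\end{proof}

The proof of the converse is based on the following notion.

\begin{Def}
A pencil $P$ is an \emph{extension of the pencil $P_0$ by the operator $X$} if, with respect to an orthogonal decomposition $\HH=\HH_1\oplus\KK\oplus\HH_2$,
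\begin{equation}\label{ext}
P(z)=\begin{pmatrix}0&0&Z(\bar z)^*\\ 0&P_0(z)&C(\bar z)^*\\ Z(z)&C(z)&D(z)\end{pmatrix},\qquad Z(z)=Z_1(z-X),
\end{equation}
where $X$ acts on $\HH_1$ and $Z_1:\HH_1\to\HH_2$ is invertible. The summands may be trivial. The leading coefficient of $P_0$ is denoted by $B_0$.
\end{Def}

Such a form arises from any closed subspace $\HH_1$ such that $B$ is bounded below on $\HH_1$, $B\HH_1\perp\HH_1$, and $Ax=-BXx$ for $x\in\HH_1$. It suffices to take $\HH_2=B\HH_1$ and $Z_1=B|_{\HH_1}$. In \eqref{ext} the data $X$, $P_0$, $C$ and $D$ can be modified independently. Replacing $X$ by an arbitrary operator $X'$ changes $P$ by at most $\|B\|\,\|X-X'\|$.

\begin{lema}\label{basic}
Let $P$ be an extension of $P_0$ by $X$.
\begin{enumerate}[label=\roman*)]
\item If $Z(\bar z)$ is invertible, and so is $Z(z)$ or $P_0(z)$, then $P(z)$ is equivalent to $Z(z)\oplus P_0(z)\oplus Z(\bar z)^*$. Also, $B$ is invertible if and only if $B_0$ is.
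\item Let $\HH_1'\subseteq\HH_1$ be a closed invariant subspace of $X$. Then $P$ is an extension by $X|_{\HH_1'}$ of a pencil $P_1$, which is an extension of $P_0$ by the compression of $X$ to $\HH_1\ominus\HH_1'$.
\end{enumerate}
\end{lema}

\begin{proof}
Reversing the order of the rows makes \eqref{ext} upper triangular, and the two invertible diagonal entries clear the entries off the diagonal. The same applies to the leading coefficient. This proves item {\it i}.

For item {\it ii}, let $\HH_2'=Z_1\HH_1'$ and let $P_1$ be the compression of $P$ to $(\HH_1'\oplus\HH_2')^\perp$. Both $X$ and $Z_1$ are block upper triangular with respect to these subspaces, and the diagonal entries of $Z_1$ are invertible. Hence $P_1$ has the required form.
\end{proof}

\begin{lema}\label{algebraic}
Let $P$ be an extension of $P_0\in\ol\DD$ by an algebraic operator $X$ with real spectrum. Then $P\in\ol\DD$.
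\end{lema}

\begin{proof}
Apply Lemma \ref{basic} with $\HH_1'=N(\la-X)$, where $\la\in\sigma(X)$. The compression of $X$ to $\HH_1\ominus\HH_1'$ has a minimal polynomial of smaller degree. By induction, it suffices to consider $X=\la I$.

Since $\ol\DD$ is closed, we may assume that $P_0$ is elementary and then, moving $\la$ slightly, that $P_0(\la)$ is invertible. After a congruence, $\HH_2=\HH_1$ and $Z(z)=sI$, where $s=z-\la$. Write the vectors of $\HH$ as $(x,u,y)$. The substitution $u\mapsto u-P_0(\la)^{-1}C(\la)^*y$ leads to a pencil of the same form with $C(z)=sC_1$ and $D(z)=D_0+sD_1$. The substitution $x\mapsto x-C_1u-\frac12D_1y$ then shows that $P$ is congruent to
\[
P_0(z)\oplus\begin{pmatrix}0&sI\\ sI&D_0\end{pmatrix}.
\]
Replace the zero entry by $\delta^2D_0$, with $\delta>0$ small. The congruence $\diag(\delta^{-1/2}I,\delta^{1/2}I)$ turns the second summand into $\left(\begin{smallmatrix}\delta D_0&sI\\ sI&\delta D_0\end{smallmatrix}\right)$, whose coefficients commute.
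\end{proof}

To produce extensions we use singular sequences which are asymptotically neutral. Let $\Gamma(P)$ be the set of $w\in\CC$ such that $P(w)$ has a singular sequence $(x_k)$ with
\begin{equation}\label{neutral}
\PI{Bx_k}{x_k}\to0,
\end{equation}
and let $\Gamma_\RR(P)=\Gamma(P)\cap\RR$. These sets are invariant under congruence. For nonreal $w$ condition \eqref{neutral} is automatic, because $\im\PI{P(w)x}{x}=\im w\,\PI{Bx}{x}$. Given an open set $G\subseteq\RR$, we define
\[
\OO(G)=\{P:\ B\text{ is invertible and }\Gamma_\RR(P)\subseteq G\}.
\]

\begin{lema}\label{gamma}
The following statements hold.
\begin{enumerate}[label=\roman*)]
\item If $P_n\to P$, $w_n\in\Gamma(P_n)$ and $w_n\to w\in\CC$, then $w\in\Gamma(P)$. In particular, $\Gamma(P)$ is compact if $B$ is invertible, and $\OO(G)$ is open.
\item If $P$ is an extension of $P_0$ by $X$, then $\Gamma_\RR(P)\setminus\sigma(X)=\Gamma_\RR(P_0)\setminus\sigma(X)$.
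\end{enumerate}
\end{lema}

\begin{proof}
Let $B_n$ be the leading coefficient of $P_n$, and fix an orthonormal basis $(e_j)$. Choose unit vectors $x_n$ such that $\|P_n(w_n)x_n\|$, $|\PI{B_nx_n}{x_n}|$ and $|\PI{x_n}{e_j}|$, $j\leq n$, are all less than $1/n$. This diagonal sequence shows that $w\in\Gamma(P)$. The rest of item {\it i} follows because $|w|\leq\|B^{-1}A\|$ for $w\in\Gamma(P)$.

Now let $\la\in\RR\setminus\sigma(X)$. If $\xi_k=(x_k,u_k,y_k)$ is a singular sequence for $P(\la)$, the three rows of \eqref{ext} give
\[
y_k\to0,\qquad P_0(\la)u_k\to0,\qquad x_k+Z(\la)^{-1}C(\la)u_k\to0 .
\]
Hence $\liminf\|u_k\|>0$ and $\PI{B\xi_k}{\xi_k}-\PI{B_0u_k}{u_k}\to0$, which proves one inclusion. For the other one, given $(u_k)$, normalize the vectors $(-Z(\la)^{-1}C(\la)u_k,u_k,0)$.
\end{proof}

The next lemma adapts to pencils a standard device of operator approximation, cf.\ \cite[Ch.~3]{Herrero}.

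\begin{lema}\label{extract}
Let $w_1,\dots,w_n\in\Gamma(P)$. Then $P$ is a limit of pencils of the form \eqref{ext} in which
\[
\HH_1=\mc N_1\oplus\dots\oplus\mc N_n,\qquad X=w_1I\oplus\dots\oplus w_nI,
\]
the spaces $\mc N_j$ and $\KK$ are infinite dimensional, and the spaces $Z_1\mc N_j$ are mutually orthogonal.
\end{lema}

\begin{proof}
For each $j$ take a singular sequence $(x_k)$ for $P(w_j)$ which satisfies \eqref{neutral}, and such that $\|Bx_k\|$ converges to some $c_j\geq0$. If $c_j>0$, put $y_k=Bx_k/\|Bx_k\|$ for large $k$. Otherwise, let $(y_k)$ be any weakly null sequence of unit vectors with $y_k\perp x_k$. In both cases $(y_k)$ is weakly null, $\PI{x_k}{y_k}\to0$, and
\[
\|Bx_k-c_jy_k\|+\|Ax_k+c_jw_jy_k\|\to0 .
\]

Fix $\eta>0$. Running cyclically through $j=1,\dots,n$, select the pairs $(x_k,y_k)$ one at a time, each so far along its sequence that it is almost orthogonal to the vectors already selected. The Gram--Schmidt process then gives an orthonormal system $\{x_{jk},y_{jk}\}$ with
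\[
\sum_{j,k}\big(\|Bx_{jk}-c_jy_{jk}\|+\|Ax_{jk}+c_jw_jy_{jk}\|\big)<\eta .
\]
Keep only the pairs with $k$ even, so that the system has infinite codimension. Let $\mc N_j$ be the closed span of the $x_{jk}$, let $\HH_2$ be the closed span of all the $y_{jk}$, and set $Z_1x_{jk}=\max\{c_j,\eta\}\,y_{jk}$. The first block column of $P$ differs from that of \eqref{ext} by $O(\eta)$. It remains to correct this column and the corresponding row.
\end{proof}

Conditions \ref{C1}--\ref{C3} allow open sets of nonreal eigenvalues of finite multiplicity. We end this section by removing them without leaving isolated eigenvalues behind. The first step of the proof is a selfadjoint counterpart of Apostol's correction of singular points \cite{A76}. For singular matrix pencils, selfadjoint perturbations which complete the rank are studied in \cite{HMP}.

\begin{prop}\label{holes}
Let $K\subseteq\CC_+$ be compact. Assume that $P(z)$ is Fredholm of index zero for every $z\in K$, and that $K$ contains no isolated point of $\sigma(P)$. Then there are arbitrarily small finite rank perturbations of $P$ which are invertible at every point of $K$.
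\end{prop}

\begin{proof}
Let $\Omega$ be the open set of nonreal $z$ at which $P(z)$ is Fredholm of index zero. It is symmetric, and it is not affected by finite rank perturbations. Put $n_P(z)=\dim N(P(z))$, so that $n_P(z)=n_P(\bar z)$ on $\Omega$. We use the following observation twice. If $V:\CC^d\to\HH$ is such that $V^*$ maps $N(P(\bar z))$ onto $\CC^d$, then
\begin{equation}\label{rankcomp}
N(P(z)+VV^*)=N(P(z))\cap N(V^*).
\end{equation}
Indeed, if $x$ belongs to the left side, then $\PI{V^*x}{V^*y}=0$ for all $y\in N(P(\bar z))$, and so $V^*x=0$.

\smallskip
\noindent{\it Step 1.} Let $w\in\Omega$ be a point around which the generic nullity is $d\geq1$. We claim that there are arbitrarily small finite rank perturbations $P'$ of $P$ such that
\begin{equation}\label{nojump}
n_{P'}(w)=d\qquad\text{and}\qquad n_{P'}=n_P\ \text{ on }\ \Omega\setminus\{w,\bar w\}.
\end{equation}
Take $z_1$ near $w$ with $n_P(z_1)=d$. For a generic $V:\CC^d\to\HH$, the operator $V^*$ is bijective on both $N(P(z_1))$ and $N(P(\bar z_1))$. By \eqref{rankcomp}, $P(z_1)+VV^*$ is invertible. Hence $\nu=\nu(P+VV^*,w)$ is defined, and we argue by induction on $\nu$.

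If $n_P(w)=d$ there is nothing to prove. Otherwise there is a nonzero $x\in N(P(w))\cap N(V^*)$, and in particular $\nu\geq1$. We have $\PI{Bx}{x}=0$ because $w\notin\RR$. Also $Bx\neq0$, since otherwise $x\in N(P(z)+VV^*)$ for all $z$. Taking $\HH_1=\CC x$, we write $P$ as an extension of a pencil $P_0$ by the scalar $w$. In the same decomposition, $P+VV^*$ is an extension of $P_0+V_0V_0^*$, where $V_0$ is the $\KK$-component of $V$.

The values of $P_0$ on $\Omega$ are Fredholm of index zero. By Lemma \ref{basic}, $n_{P_0}=n_P$ on $\Omega\setminus\{w,\bar w\}$, and by Proposition \ref{analytic}, $\nu(P_0+V_0V_0^*,w)=\nu-1$. The inductive hypothesis provides a perturbation $P_0'$ of $P_0$ as in \eqref{nojump}. Put $P_0'$ in place of $P_0$, and add a small constant functional to $C$ so that $C(w)$ does not vanish on $N(P_0'(w))$. This is possible because $d\geq1$. For the resulting pencil $P'$,
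\[
N(P'(w))=\HH_1\oplus\big(N(P_0'(w))\cap N(C(w))\big)
\]
has dimension $d$. The other nullities are given by Lemma \ref{basic}, and the claim follows.

The set $K$ contains finitely many points where $n_P$ exceeds its generic value. At each of them the generic value is positive, since they are not isolated in $\sigma(P)$. Applying the claim to these points, we may assume that $n_P$ is constant near every point of $K$.

\smallskip
\noindent{\it Step 2.} Suppose that $K_1=\{z\in K:n_P(z)\geq1\}$ is not empty, and let $K_2$ be the union of $K_1$ and its complex conjugate. Cover the compact set $K_2$ by closed discs $\Delta_1,\dots,\Delta_r$ such that, near each $\Delta_j$, there is a nowhere vanishing holomorphic function $k_j(z)\in N(P(z))$. Consider the vectors $v$ for which none of the functions $\PI{k_j(\cdot)}{v}$ vanishes identically. Choose one which minimizes the sum over $j$ of the number of zeros of $\PI{k_j(\cdot)}{v}$ in $\Delta_j$, counted with multiplicity.

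Assume that $v\perp N(P(w))$ for some $w\in K_2$. Then $v=P(w)^*u$ for some $u$, and
\[
\PI{k_j(z)}{v}=\PI{P(w)k_j(z)}{u}=(w-z)\PI{k_j(z)}{Bu},\qquad j=1,\dots,r.
\]
Thus $Bu$ gives fewer zeros than $v$, a contradiction. Hence $v$ is not orthogonal to $N(P(z))$ for $z\in K_2$. By Proposition \ref{analytic}, the same holds for $z$ near $K_2$.

Now \eqref{rankcomp} shows that adding $\delta\PI{\cdot}{v}v$ to $P$, with $\delta>0$, lowers $n_P$ by exactly one near $K_1$. If $\delta$ is small, the pencil remains invertible on the compact set $K\setminus K_1$. After finitely many repetitions of this step, $n_P=0$ on $K$.
\end{proof}

\section{On the real spectrum of a linear pencil}\label{real}

Our aim in this section is to approximate a given pencil by extensions of diagonalizable pencils, with $X$ having no spectrum below the real axis. We first remove the set $\Gamma_\RR(P)$.

\subsection{Coupling with a shift}

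The following lemma removes the part of $\Gamma_\RR(P)$ contained in a short interval. Inside the interval, the coupling has the effect of adding a scalar function to $P_0$, and at each point this function is either large or steep.

\begin{lema}\label{shift}
Let $G\subseteq\RR$ be open, $\la\in\RR$ and $h>0$. Let $P$ be an extension of $P_0$ by $\la I$, with $\HH_1$ and $\KK$ infinite dimensional. Assume that $B_0$ and $P_0(\la\pm h)$ are invertible, and that
\[
\Gamma_\RR(P_0)\subseteq G\cup[\la-h,\la+h].
\]
Then, for every $\eta>0$, there is an operator $X$ with $\|X-\la I\|\leq h$ such that the pencil obtained from $P$ by replacing $\la I$ with $X$ is at distance less than $\eta$ from $\OO(G)$.
\end{lema}

\begin{proof}
After an affine change of the variable, $\la=0$ and $h=1$. For $\mu=\pm1$ consider the Schur complement
\[
D_\mu=D(\mu)-C(\mu)P_0(\mu)^{-1}C(\mu)^*.
\]

\noindent{\it Step 1. We may assume that $D_1$ and $D_{-1}$ are definite.} Solving $P(\mu)\xi=(f,0,0)$, we find that the compression of $P(\mu)^{-1}$ to $\HH_1$ is
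\begin{equation}\label{compr}
Y_\mu=-Z_1^{-1}D_\mu(Z_1^*)^{-1}.
\end{equation}
Hence a small constant perturbation of $D$ adds any prescribed small selfadjoint operator to both $Y_1$ and $Y_{-1}$. In this way we make $Y_1$ invertible, and we choose an infinite dimensional spectral subspace on which it is definite. By a second and smaller perturbation, the compression of $Y_{-1}$ to that subspace becomes invertible too. Thus there is a closed infinite dimensional subspace $\HH_1'\subseteq\HH_1$ on which both compressions are definite.

By Lemma \ref{basic}, $P$ is an extension of a pencil $P_1$ by the zero operator on $\HH_1'$. By Lemmas \ref{basic} and \ref{gamma}, $P_1$ satisfies the hypotheses imposed on $P_0$. Formula \eqref{compr}, applied to this new extension, shows that its Schur complements are definite. An operator on $\HH_1'$ can be extended by zero to $\HH_1$, so it suffices to treat the new extension.

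\smallskip
\noindent{\it Step 2. The perturbation.} Identify $\HH_1$ unitarily with $\KK\oplus\KK\oplus\cdots$. Let $U$ be the forward shift on this space, and let $Eu=(u,0,0,\dots)$ for $u\in\KK$. We take $X=U^*$, and prove that the resulting pencil $P_X$ lies in the closure of $\OO(G)$. This assertion is invariant under congruence, so we may assume that $\HH_2=\HH_1$ and $Z_1=I$.

Choose $(\alpha,\beta)\in\{(\pm1,0),(0,\pm1)\}$ so that $\alpha+\beta\mu$ and $D_\mu$ have opposite signs for $\mu=\pm1$. Put $Q=\alpha I+\frac\beta2(U+U^*)$, and fix $m>0$ with $m^2>2\|P_0\|$. For $\delta>0$ define
\[
P^\delta(t)=\begin{pmatrix}\delta^2Q&\delta mE&t-U\\ \delta mE^*&P_0(t)&C(t)^*\\ t-U^*&C(t)&D(t)\end{pmatrix},\qquad t\in\RR .
\]
These pencils have the same invertible leading coefficient as $P_X$, and they converge to $P_X$ as $\delta\to0$. We claim that $P^\delta\in\OO(G)$ for small $\delta$.

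Otherwise, there are $\delta_n\to0$ and $t_n\in\Gamma_\RR(P^{\delta_n})\setminus G$. The sequence $(t_n)$ is bounded, and we may assume that $t_n\to\tau\notin G$. By Lemma \ref{gamma}, $\tau\in\Gamma_\RR(P_X)\subseteq G\cup[-1,1]$, so $|\tau|\leq1$.

Apply the definition of $\Gamma$ to the pencil obtained from $P^{\delta_n}$ by the congruence $\diag(\delta_n^{-1}I,I,I)$. For each $n$ we get a unit vector $(x_n,u_n,y_n)$, and we can choose these vectors so that, dropping the index $n$,
\begin{align}
Qx+mEu+\delta^{-1}(t-U)y&\to0,\label{e1}\\
mE^*x+P_0(t)u+C(t)^*y&\to0,\label{e2}\\
\delta^{-1}(t-U^*)x+C(t)u+D(t)y&\to0,\label{e3}\\
2\delta^{-1}\re\PI{x}{y}+\PI{B_0u}{u}+O(\|y\|)&\to0.\label{e4}
\end{align}
Note that \eqref{e3} implies $(t-U^*)x\to0$.

\smallskip
\noindent{\it Step 3. The case $\tau=\pm1$.} Here $U^*x-\tau x\to0$. Hence
\[
\|E^*x\|^2=\|x\|^2-\|U^*x\|^2\to0\qquad\text{and}\qquad\PI{Qx}{x}-(\alpha+\beta\tau)\|x\|^2\to0 .
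\]
By \eqref{e2}, $u+P_0(\tau)^{-1}C(\tau)^*y\to0$. Take the inner product of \eqref{e1} with $x$, and subtract the inner product of $y$ with \eqref{e3}. The terms containing $\delta^{-1}$ cancel, and we obtain
\[
(\alpha+\beta\tau)\|x\|^2-\PI{D_\tau y}{y}\to0 .
\]
By the choice of signs, $x\to0$ and $y\to0$. Then $u\to0$, which is impossible for unit vectors.

\smallskip
\noindent{\it Step 4. The case $|\tau|<1$.} For $|t|<1$ and $a\in\KK$ let $\Phi_ta=(a,ta,t^2a,\dots)$, and let $\dot\Phi_t$ be the derivative of $\Phi_t$ with respect to $t$. Then
\begin{gather*}
(t-U^*)\Phi_t=0,\qquad(t-U^*)\dot\Phi_t=-\Phi_t,\qquad E^*\Phi_t=I,\qquad E^*\dot\Phi_t=0,\\
\Phi_t^*Q\Phi_t=q(t)I,\qquad\dot\Phi_t^*Q\Phi_t=\tfrac12q'(t)I,\qquad\text{where}\quad q(t)=\frac{\alpha+\beta t}{1-t^2}.
\end{gather*}
Since $\|(t-U)y\|\geq(1-|t|)\|y\|$, relation \eqref{e1} shows that $\tilde y=y/\delta$ is bounded. In particular $y\to0$. Put $a=E^*x$. The vector $x'=x-\Phi_ta$ satisfies $E^*x'=0$, so $\|U^*x'\|=\|x'\|$ and
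\[
(1-|t|)\|x'\|\leq\|(t-U^*)x'\|=\|(t-U^*)x\|\to0 .
\]
Applying $\Phi_t^*$ and $\dot\Phi_t^*$ to \eqref{e1}, we get
\begin{equation}\label{e5}
q(\tau)a+mu\to0\qquad\text{and}\qquad\tfrac12q'(\tau)a-\Phi_t^*\tilde y\to0 .
\end{equation}
Moreover $\PI{x}{\tilde y}-\PI{a}{\Phi_t^*\tilde y}\to0$. Therefore, \eqref{e2} and \eqref{e4} become
\begin{equation}\label{e6}
ma+P_0(\tau)u\to0\qquad\text{and}\qquad q'(\tau)\|a\|^2+\PI{B_0u}{u}\to0 .
\end{equation}
The vectors $a$ do not tend to zero, since otherwise $x$, $u$ and $y$ would all do so. Substituting the first relation of \eqref{e5} into \eqref{e6}, we find that
\[
m^2\leq\|P_0\|\,|q(\tau)|\qquad\text{and}\qquad m^2|q'(\tau)|\leq\|P_0\|\,q(\tau)^2 .
\]
Thus $q(\tau)\neq0$, and $r=1/q$ satisfies $|r(\tau)|+|r'(\tau)|\leq2\|P_0\|/m^2<1$. But $r(t)=\pm(1-t^2)$ or $r(t)=\pm(t^{-1}-t)$, and in both cases $|r(\tau)|+|r'(\tau)|\geq1$. This contradiction proves the claim.
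\end{proof}

\begin{prop}\label{dense}
Every pencil is a limit of pencils in $\OO(\varnothing)$.
\end{prop}

\begin{proof}
It suffices to approximate a pencil $P$ with $B$ invertible and $\Gamma_\RR(P)\neq\varnothing$. Fix $h>0$, and choose $w_1,\dots,w_n\in\Gamma_\RR(P)$ such that the intervals $(w_j-h,w_j+h)$ cover $\Gamma_\RR(P)$. Put
\[
G_j=\bigcup_{l>j}(w_l-h,w_l+h),\qquad j=0,\dots,n.
\]
Since $\OO(G_0)$ is open, after an arbitrarily small perturbation we may assume that $P\in\OO(G_0)$ has the form given in Lemma \ref{extract}. Let $P_j$ be the compression of $P$ to $\KK\oplus\bigoplus_{l\leq j}(\mc N_l\oplus Z_1\mc N_l)$. Then $P_n=P$, and $P_j$ is an extension of $P_{j-1}$ by $w_jI$. By Lemmas \ref{basic} and \ref{gamma}, $P_0\in\OO(G_0)$.

Starting from $P_0'=P_0$, we construct pencils $P_j'\in\OO(G_j)$. Given $P_{j-1}'$, perturb it slightly inside $\OO(G_{j-1})$ so that it becomes invertible at $w_j\pm h$. Insert it in $P_j$ in place of $P_{j-1}$, and apply Lemma \ref{shift} with $\la=w_j$ and $G=G_j$. This gives $P_j'$ and an operator $X_j$ on $\mc N_j$ with $\|X_j-w_jI\|\leq h$.

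The last pencil $P_n'$ belongs to $\OO(\varnothing)$. It is obtained from $P$ by $2n$ arbitrarily small perturbations, and by replacing $\bigoplus w_jI$ with $\bigoplus X_j$. The latter change has norm at most $h\|B\|$, and $h$ is arbitrary.
\end{proof}

\subsection{Preliminaries on Krein spaces}

The facts in this subsection can be found in \cite{AI,Bognar}. A \emph{Krein space} can be described as a Hilbert space endowed with a form $[x,y]=\PI{Bx}{y}$, where $B$ is selfadjoint and invertible. An operator $T$ is selfadjoint in the Krein space if and only if $BT$ is selfadjoint in the Hilbert space.

The orthogonal companion of a subspace $\M$ is $\M^\ort=(B\M)^\perp$. The subspace is \emph{neutral} if $\M\subseteq\M^\ort$, and its \emph{isotropic part} is $\M^\circ=\M\cap\M^\ort$. If $\dim\M<\infty$, then $(\M^\circ)^\ort=\M+\M^\ort$.

If $T$ is selfadjoint and $\M$ is $T$-invariant, then so is $\M^\ort$. The Riesz subspaces of $T$ associated to two clopen subsets of $\sigma(T)$ are $[\cdot,\cdot]$-orthogonal whenever one of the subsets is disjoint from the complex conjugate of the other. We also need Pontryagin's invariant subspace theorem.

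\begin{thm}\label{pontryagin}
Assume that the negative spectral subspace of $B$ has finite dimension $\kappa$, and let $T$ be selfadjoint in the Krein space. Then $T$ has a nonpositive invariant subspace $\M$ of dimension $\kappa$ such that $\sigma(T|_\M)\subseteq\CC_+\cup\RR$. The subspace $\M^\ort$ is nonnegative.
\end{thm}

\subsection{Extensions of diagonalizable pencils}

If $P\in\OO(\varnothing)$, the real spectral points of $-B^{-1}A$ are of type $\pi_+$ or $\pi_-$ in the sense of \cite{AJT}. That such points give rise to Pontryagin spectral subspaces is known from \cite{LMM,AJT}. We include a direct argument for the case needed here.

\begin{prop}\label{witt}
Every $P\in\OO(\varnothing)$ is an extension of a pencil $P_0\in\DD$ with $\sigma(P_0)\subseteq\RR$ by an operator $X$ with $\sigma(X)\subseteq\CC_+\cup\RR$.
\end{prop}

\begin{proof}
Let $T=-B^{-1}A$ and $[x,y]=\PI{Bx}{y}$, so that $P(z)=B(z-T)$. Denote by $\Lambda_\pm$ the set of $\la\in\RR$ such that $P(\la)$ has a singular sequence with $\pm\lim[x_k,x_k]\geq0$. The diagonal argument of Lemma \ref{gamma} shows that both sets are compact.

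They are also disjoint. Indeed, let $(x_k)$ and $(x_k')$ be sequences of the two kinds at the same point $\la$. Passing to a subsequence of the second one, we have $\PI{x_k}{x_k'}\to0$ and $[x_k,x_k']\to0$. Then a suitable combination $x_k\cos\theta+x_k'\sin\theta$ shows that $\la\in\Gamma_\RR(P)$, which is excluded.

The compact set $\Gamma(P)$ misses an open strip $|\im z|<\eta_0$. Let $\Omega$ be this strip with $\Lambda_+\cup\Lambda_-$ removed. For $z\in\Omega$ neither $P(z)$ nor $P(z)^*$ has a singular sequence, so $P(z)$ is Fredholm. The set $\Omega$ is connected and contains points outside $\sigma(T)$. Thus $\sigma(T)\cap\Omega$ is at most countable, by Proposition \ref{analytic}.

Hence we can choose $\eta\in(0,\eta_0)$ and real numbers $a_0<\dots<a_r$, with $a_0<-\|T\|$ and $a_r>\|T\|$, having the following properties. The lines $\im z=\pm\eta$ and the segments $a_j+i[-\eta,\eta]$ miss $\sigma(T)$, and each interval $[a_{j-1},a_j]$ misses $\Lambda_-$ or $\Lambda_+$. The corresponding Riesz decomposition is
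\[
\HH=\HH^+\dotplus\HH^-\dotplus\KK_1\dotplus\dots\dotplus\KK_r ,
\]
where $\HH^\pm$ belongs to the half-plane $\pm\im z>\eta$, and $\KK_j$ to the $j$-th rectangle. The subspaces $\HH^\pm$ are neutral, and each $\KK_j$ is $[\cdot,\cdot]$-orthogonal to all the other summands. In particular, the compression $B_j$ of $B$ to $\KK_j$ is invertible. Let $T_j=T|_{\KK_j}$, and note that $\sigma_e(T_j)\subseteq[a_{j-1},a_j]$.

Suppose that $[a_{j-1},a_j]$ misses $\Lambda_-$. We claim that the negative spectral subspace of $B_j$ has finite dimension. We may assume that $\dim\KK_j=\infty$. Let $T^\eps=T_j+i\eps B_j^{-1}$ for $\eps>0$, and let $z_\eps$ be a point of $\sigma_e(T^\eps)$ with least imaginary part. There is a singular sequence $(x_k)$ for $T^\eps-z_\eps$, and
\[
\eps-\im z_\eps\,[x_k,x_k]=\im\,[(T^\eps-z_\eps)x_k,x_k]\to0 .
\]
If $\im z_\eps\leq0$, then $[x_k,x_k]<0$ for large $k$. If this happened for a sequence $\eps\to0$, the diagonal argument would give a limit point of the $z_\eps$ in $\sigma_e(T_j)\cap\Lambda_-$, which is empty. So $\sigma_e(T^\eps)\subseteq\CC_+$ for some $\eps>0$.

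In the Calkin algebra, $Y(s)=e^{isT^\eps}$ then decays exponentially as $s\to+\infty$. Since $\frac{d}{ds}\,Y^*B_jY=-2\eps\,Y^*Y$, in that algebra we have
\[
B_j=2\eps\int_0^\infty Y(s)^*Y(s)\,ds\geq0 .
\]
As $B_j$ is invertible, the claim follows. If the interval misses $\Lambda_+$ instead, the same argument applies to the form $-[\cdot,\cdot]$.

For each $j$, let $\M_j\subseteq\KK_j$ be the subspace given by Theorem \ref{pontryagin} for the appropriate sign of the form, and let $\M_j'$ be its orthogonal companion in $\KK_j$. The subspace
\[
\HH_1=\HH^+\dotplus\M_1^\circ\dotplus\dots\dotplus\M_r^\circ
\]
is closed, neutral and $T$-invariant. Thus $P$ is an extension of a pencil $P_0$ by $X=T|_{\HH_1}$, and $\sigma(X)\subseteq\CC_+\cup\RR$.

The pencil $P_0$ acts on $\HH_1^\ort\ominus\HH_1$, and it represents the forms induced by $P$ on $\HH_1^\ort/\HH_1$. No nonzero vector of $\HH^-$ is $[\cdot,\cdot]$-orthogonal to $\HH^+$, so
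\[
\HH_1^\ort=\HH^+\dotplus(\M_1+\M_1')\dotplus\dots\dotplus(\M_r+\M_r').
\]
Therefore the quotient is the direct $[\cdot,\cdot]$-orthogonal sum of the closed, invariant and semidefinite subspaces $\M_j/\M_j^\circ$ and $\M_j'/\M_j^\circ$. Since $B_0$ is invertible, $P_0$ is congruent to a finite orthogonal sum of pencils with definite leading coefficients. Each of these is congruent to $\pm(z-H)$ with $H=H^*$, and the proof is complete.
\end{proof}

\section{The closure of the diagonalizable pencils}\label{closure}

It remains to perturb the operator $X$. Its norm is not under control, so we work with its Cayley transform. We say that a finite set $\Theta\subseteq\CC$ is \emph{$\eps$-linked to $\TT$} if each of its points can be joined to a point of $\TT$ by a finite chain in $\Theta\cup\TT$ whose steps are shorter than $\eps$. The following consequence of Theorem \ref{AFV} involves no symmetry. It is proved by the usual method of enlarging the spectrum, cf.\ \cite{AM77,Herrero}.

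\begin{lema}\label{circle}
Let $W$ be an operator with $\sigma(W)\subseteq\ol{\mathbb D}$, and let $\Theta$ be a finite set which is $\eps$-linked to $\TT$. Assume that $\theta-W$ is not semi-Fredholm for any $\theta\in\Theta$, and that $\dist(\zeta,\Theta\cup\TT)<\eps$ for every $\zeta\in\sigma(W)$. Then there is an algebraic operator $W'$ such that $\sigma(W')\subseteq\TT\setminus\{1\}$ and $\|W-W'\|<3\eps$.
\end{lema}

\begin{proof}
Let $\Sigma\subseteq\sigma(W)$ be the compact set of those $\zeta$ for which $\zeta-W$ is not semi-Fredholm. Choose a finite $\eps$-net $\Theta'$ of $\Sigma$ with $\Theta\subseteq\Theta'\subseteq\Sigma$. Let $\Delta$ be the union of the closed discs of radius $2\eps$ centered at the points of $\Theta'$. By the hypotheses, each of the finitely many components of $\Delta$ meets $\TT$.

Suppose that $\zeta\in\sigma(W)$ is not an interior point of $\Delta$. Then $\dist(\zeta,\Sigma)\geq\eps$, and consequently $\dist(\zeta,\TT)<\eps$. The open disc of radius $\eps$ around $\zeta$ misses $\Sigma$ and contains points outside $\sigma(W)$. By Proposition \ref{analytic}, $\zeta$ is an isolated eigenvalue of finite algebraic multiplicity. By compactness there are only finitely many such points. With respect to their Riesz subspace and its orthogonal complement,
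\[
W=\begin{pmatrix}W_0&*\\0&W_1\end{pmatrix},\qquad\sigma(W_1)\subseteq\operatorname{int}\Delta .
\]
Put the finite matrix $W_0$ in triangular form in an orthonormal basis, and move its diagonal entries to $\TT$. This changes $W_0$ by less than $\eps$.

If $\Sigma=\varnothing$, the block $W_1$ is absent. Otherwise, both $\theta-W_1$ and its adjoint have singular sequences for every $\theta\in\Theta'$. Select an orthonormal system from these sequences, as in Lemma \ref{extract}. An arbitrarily small perturbation then brings $W_1$ to the form
\[
\begin{pmatrix}M&*&*\\0&W_2&*\\0&0&M\end{pmatrix},\qquad M=\bigoplus_{\theta\in\Theta'}\theta I,
\]
where each summand of $M$ is infinite dimensional. If the perturbation is small enough, the spectrum stays in $\operatorname{int}\Delta$. Since $\sigma(M)\subseteq\operatorname{int}\Delta$, also $\sigma(W_2)\subseteq\operatorname{int}\Delta$.

Replace both copies of $M$ by a normal operator $M'$ with $\|M-M'\|\leq2\eps$ and $\sigma(M')=\sigma_e(M')=\Delta$. The resulting operator $W_3$ has spectrum $\Delta$. For $\zeta\in\Delta$, the two corners provide singular sequences for $\zeta-W_3$ and for its adjoint. Now split $W_3$ into its Riesz summands according to the components of $\Delta$, and choose a point $\omega\in\TT$ in each component. By Theorem \ref{AFV}, each summand is a limit of operators of the form $\omega I$ plus a nilpotent. Thus $W_3$ is a limit of algebraic operators with spectrum in $\TT$.

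A block triangular operator with algebraic diagonal entries is algebraic. We have therefore found an algebraic $W'$ with $\sigma(W')\subseteq\TT$ and $\|W-W'\|<3\eps$. A small rotation removes $1$ from its spectrum.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let $A$ and $B$ be bounded selfadjoint operators on a complex separable Hilbert space, and let $P(z)=A+zB$. The following conditions are equivalent:
\begin{enumerate}[label=\roman*)]
\item $P$ is a norm limit of diagonalizable pencils;
\item $P$ is a norm limit of elementary pencils;
\item $\ind P(z)=0$ whenever $P(z)$ is semi-Fredholm, and every connected component of $\sigma(P)$ and of $\sigma_e(P)$ meets $\widehat\RR$.
\end{enumerate}
\end{thm}

\begin{proof}
We already know that {\it i} and {\it ii} are equivalent, and Proposition \ref{nec} shows that they imply {\it iii}. Assume {\it iii}, and fix $\eps>0$. Let $\varphi(z)=(z-i)/(z+i)$, which maps $\CC_+$ onto $\mathbb D$ and $\widehat\RR$ onto $\TT$.

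\smallskip
\noindent{\it Step 1. The choice of $\Theta$.} By \ref{C2}, the set $\sigma_e(P)\cup\widehat\RR$ is connected. So is its image under $z\mapsto\re z+i|\im z|$, which is $(\sigma_e(P)\cap\CC_+)\cup\widehat\RR$. Hence, if $\Xi=\varphi(\sigma_e(P)\cap\CC_+)$, the compact set $\Xi\cup\TT$ is connected. Take a finite $\eps/2$-net of it, and join each point of the net to $\TT$ by a chain in $\Xi\cup\TT$ with steps shorter than $\eps$. This gives a finite set
\[
\Theta=\{\varphi(z_1),\dots,\varphi(z_n)\}\subseteq\Xi,
\]
possibly empty, which is $\eps$-linked to $\TT$, and such that the compact set
\[
K=\{z\in\CC_+:\ \dist(\varphi(z),\Theta\cup\TT)\geq\eps\}
\]
misses $\sigma_e(P)$. By \ref{C1}, $P(z)$ has index zero on $K$, and none of the operators $P(z_j)$ is semi-Fredholm. Thus $z_j,\bar z_j\in\Gamma(P)$. By \ref{C3}, $K$ contains no isolated point of $\sigma(P)$.

\smallskip
\noindent{\it Step 2. Three small perturbations.} First, by Proposition \ref{holes}, we make the pencil invertible on $K$. This perturbation has finite rank, so it does not change $\Gamma(P)$. The next two are taken so small that the invertibility on $K$ is preserved.

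Second, by Lemma \ref{extract}, we turn the pencil into an extension by $\bigoplus_j(z_jI\oplus\bar z_jI)$, with all summands infinite dimensional. If $\Theta=\varnothing$, we take $\HH_1=\{0\}$.

Third, by Proposition \ref{dense}, we replace the central block of this extension by a pencil in $\OO(\varnothing)$. Since the $z_j$ are not real, Lemmas \ref{basic} and \ref{gamma} show that the whole pencil then belongs to $\OO(\varnothing)$.

We obtain $\widetilde P\in\OO(\varnothing)$ such that $\|P-\widetilde P\|<\eps$, $\sigma(\widetilde P)\cap K=\varnothing$, and
\begin{equation}\label{infker}
\dim N(\widetilde P(z_j))=\dim N(\widetilde P(z_j)^*)=\infty,\qquad j=1,\dots,n.
\end{equation}

\smallskip
\noindent{\it Step 3. The Cayley transform.} By Proposition \ref{witt}, $\widetilde P$ has a new representation \eqref{ext}, with $P_0\in\DD$, $\sigma(P_0)\subseteq\RR$ and $\sigma(X)\subseteq\CC_+\cup\RR$. Put
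\[
W=(X-i)(X+i)^{-1}\qquad\text{and}\qquad F=\tfrac1{2i}Z_1(X+i)=-\tfrac1{2i}Z(-i).
\]
Then $\sigma(W)\subseteq\ol{\mathbb D}$, the operator $F$ is invertible, $\|F\|\leq\frac12\|\widetilde P\|$, and
\begin{equation}\label{cayley}
Z(z)=F\big((z-i)I-(z+i)W\big).
\end{equation}
For $z\in\CC_+$ the operators $P_0(z)$ and $Z(\bar z)$ are invertible. By Lemma \ref{basic}, $\widetilde P(z)$ is then equivalent to $(\varphi(z)-W)\oplus I$. Hence $\sigma(W)$ misses $\varphi(K)$, and by \eqref{infker} the operator $\theta-W$ is not semi-Fredholm for any $\theta\in\Theta$.

Let $W'$ be the operator given by Lemma \ref{circle}. Replace $W$ by $W'$ in \eqref{cayley}, and call the resulting pencil $P'$. Its corner entry is
\[
F(I-W')(z-X'),\qquad X'=i(I+W')(I-W')^{-1}.
\]
Thus $P'$ is an extension of $P_0$ by $X'$, which is algebraic with real spectrum. By Lemma \ref{algebraic}, $P'\in\ol\DD$. Finally,
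\[
\|P-P'\|\leq\eps+2\|F\|\,\|W-W'\|\leq\eps+3\eps(\|P\|+\eps).
\]
Since $\eps$ is arbitrary, $P\in\ol\DD$.
\end{proof}

The next example shows that none of the three conditions follows from the other two.

\begin{example}
Given an operator $X$, consider the pencil
\[
P(z)=\begin{pmatrix}0&z-X^*\\z-X&0\end{pmatrix}.
\]
If $X=U+\frac i2I$, where $U$ is the unilateral shift of multiplicity one, then $\sigma(P)$ and $\sigma_e(P)$ consist of two discs and two circles which meet $\RR$. However $\ind P(i)=-1$, so only \ref{C1} fails. If $X=iI$ on $\ell^2$ and we add the zero pencil on $\CC$, then the spectrum is $\widehat\CC$ and only \ref{C2} fails. If $X=i$ on $\CC$, then only \ref{C3} fails.

Now let $X$ be the multiplication by $it$ on $L^2(a,1)$, with $0\leq a<1$. Then $P\in\ol\DD$ if and only if $a=0$. In this case $B$ is invertible and $\sigma(P)$ is the segment from $-i$ to $i$.
\end{example}

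As a first consequence we solve Problem \ref{pb2}.

\begin{cor}\label{krein}
Let $T$ be a bounded selfadjoint operator on a separable Krein space. The following conditions are equivalent:
\begin{enumerate}[label=\roman*)]
\item $T$ is a norm limit of fundamentally reducible selfadjoint operators;
\item $T$ is a norm limit of operators with real spectrum, not necessarily selfadjoint;
\item $\ind(z-T)=0$ whenever $z-T$ is semi-Fredholm, and every connected component of $\sigma(T)$ and of $\sigma_e(T)$ meets $\RR$.
\end{enumerate}
In this case, the approximants in item {\it i} can be taken with finite spectrum. In particular, this holds for every selfadjoint $T$ with real spectrum.
\end{cor}

\begin{proof}
The implication {\it i}$\to${\it ii} is clear, and {\it ii}$\to${\it iii} is proved as Proposition \ref{nec}. Assume {\it iii}, and write $[x,y]=\PI{Bx}{y}$. By Theorem \ref{main}, there are elementary pencils $P_n(z)=A_n+zB_n$ converging to $B(z-T)$.

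The operators $M_n=B^{-1}B_n$ tend to $I$ and satisfy $B_nM_n=M_n^*B_n$. For large $n$, define $S_n=M_n^{-1/2}$ by the binomial series. Then $S_n\to I$ and $S_n^*B_nS_n=B_nS_n^2=B$. Hence $S_n^*P_n(z)S_n=B(z-T_n)$, where the $T_n$ are selfadjoint in the Krein space and $T_n\to T$. These pencils are elementary, so the space is the direct $[\cdot,\cdot]$-orthogonal sum of finitely many uniformly definite subspaces on which $T_n$ is a real scalar. Grouping them by sign gives a fundamental decomposition which reduces $T_n$.
\end{proof}

In a quadratic program one may add auxiliary variables, on which neither form depends, and set them to zero by linear constraints. This replaces $P$ with $P\oplus0_k$, where $0_k$ is the zero pencil on a space of dimension $k$. For matrices one such variable always suffices \cite{WJ}. For operators we have the following.

\begin{cor}
Let $P$ be a pencil.
\begin{enumerate}[label=\roman*)]
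\item If $1\leq k<\infty$, then $P\oplus0_k\in\ol\DD$ if and only if $P$ satisfies \ref{C1} and \ref{C2}.
\item $P\oplus0_\infty\in\ol\DD$.
\end{enumerate}
Hence, the least $k$ such that $P\oplus0_k\in\ol\DD$ is $0$, $1$ or $\infty$.
\end{cor}

\begin{proof}
For $k\geq1$ the spectrum of $P\oplus0_k$ is $\widehat\CC$, so \ref{C3} holds. If $k$ is finite, the essential spectrum and the index are those of $P$. If $k=\infty$, no value of the pencil is semi-Fredholm, so \ref{C1} and \ref{C2} hold as well.
\end{proof}

\begin{obs}
If $P\in\ol\DD\setminus\DD$, the diagonalizing coordinates necessarily degenerate. Indeed, let $A_n+zB_n\to P$ be diagonalized by $S_n$, with $\|S_n\|=1$. This means that $A_nH_nB_n=B_nH_nA_n$ for $H_n=S_nS_n^*$. If $\|S_n^{-1}\|$ were bounded along a subsequence, a weak limit point $H$ of the corresponding $H_n$ would be positive definite and satisfy $AHB=BHA$. Then $H^{1/2}$ would diagonalize $P$. Therefore $\|S_n\|\,\|S_n^{-1}\|\to\infty$.
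\end{obs}

\end{document}
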